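# Exact last-iterate exponents of primal-dual algorithms for structured sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ko, Yu and Won introduced a continuum of primal-dual algorithms for minimizing $f(x)+h(Kx)$ over $\mathbb R^p$. They proved a last-iterate rate of $o(1/\sqrt k)$ and remarked that their bound may not be tight. We study this question on a fixed finite-dimensional problem and find that the answer is governed by the redundancy $m=\dim\ker K^T$. If $m=0$, the rate improves to $o(1/k)$. If $m\ge1$, the rate $o(1/\sqrt k)$ cannot be improved, even with three variables, but it can be approached only along a subsequence. For $m\ge4$, the infimum of the exponents $\alpha$ for which the error can stay above $k^{-\alpha}$ at all large $k$ is exactly
$$\alpha_m=\min_{\lambda\ge1}\frac{\lambda^m+2}{2(\lambda^{m-1}+1)}=\frac12+(1+o(1))\frac{\log m}{2m}.$$
For $m=1,2,3$ we obtain two-sided bounds. The results hold for the whole continuum and its whole stated region of convergence.

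*Keywords:* operator splitting; non-ergodic rate; lower bound; convex interpolation; structured sparsity

## 1 Introduction

Regression under structured sparsity leads to problems of the form
$$\min_{x\in\mathbb R^p}\ \mathcal F(x):=f(x)+h(Kx).\tag{1}$$
Here $K\in\mathbb R^{l\times p}$, the function $f$ is convex with $L_f$-Lipschitz gradient, and $h$ is closed, proper and convex. We assume that $\mathcal L(x,y)=f(x)+\langle Kx,y\rangle-h^*(y)$ has a saddle point. This paper relates the speed of primal-dual algorithms for (1) to the *redundancy*
$$m=l-\operatorname{rank}K=\dim\ker K^T .$$

For the overlapping group lasso, $m$ counts repeated group memberships. For the graph-guided fused lasso, it counts independent cycles of the graph. It vanishes for disjoint groups, for total variation on a tree, and for the latent group lasso as formulated by Ko, Yu and Won (2019), henceforth KYW.

KYW studied the following continuum of algorithms, indexed by $\kappa\in\mathbb R$:
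$$\begin{aligned}
y_{k+1}&=\operatorname{prox}_{\sigma h^*}\!\big(y_k+\sigma K[x_k-(1-\kappa)\tau(\nabla f(x_k)+K^Ty_k)]\big),\\
x_{k+1}&=x_k-\tau\big(\nabla f(x_k)+K^T[(1+\kappa)y_{k+1}-\kappa y_k]\big).
\end{aligned}\tag{2}$$
The choice $\kappa=0$ is the algorithm of Loris and Verhoeven (2011), and $\kappa=\pm1$ gives those of Condat (2013) and Vũ (2013). By Proposition 2 of KYW, the iterates converge to a saddle point if
$$\frac1\tau>\frac{L_f}2,\qquad \Big(\frac1\tau-\frac{L_f}2\Big)\Big(\frac1\sigma-\tau\|K\|^2\Big)>\frac{\tau L_f}2\kappa^2\|K\|^2.\tag{3}$$
We assume (3) throughout. Their Theorem 2, following Davis (2015), gives the last-iterate rate $o(1/\sqrt k)$. Their Remark 2 suggests that the bound is conservative, and their experiments converge much faster.

The lower bounds known to us do not settle this. Those of Gu and Yang (2020) and Golowich et al. (2020), for related methods, choose a new problem for each iteration count; see also Lu and Yang (2022). Davis and Yin (2016), in a line of work going back to Brézis and Lions (1978), give a single problem for each $\alpha>1/2$ whose residual stays above a multiple of $k^{-\alpha}$. That problem is a direct sum of infinitely many planar rotations, so it is not posed in $\mathbb R^p$.

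Faster rates are known under stronger assumptions or for other algorithms. Chen, Huang and Zhang (2013) treat $m=0$ with $f$ strongly convex. Condat, Sadiev and Richtárik (2026) add momentum when the dual problem is strongly convex. Liu and Hu (2026) treat Douglas–Rachford splitting with a smooth term. Effects of finite dimension have been found for gradient flows (Siegel and Wojtowytsch, 2023) and the subgradient method (Beretta et al., 2026), where they concern logarithmic factors. Here the exponent itself changes.

We make four contributions. First, we prove the rate $o(1/k)$ for $m=0$, without strong convexity. Second, we show that every problem with redundancy $m\ge1$ beats $k^{-\alpha}$ infinitely often, for each $\alpha<\alpha_m$. Third, we construct problems showing that $\alpha_m$ is exact for every $m\ge4$. Fourth, we show that one duplicated coordinate already makes $o(1/\sqrt k)$ unimprovable as a bound for all $k$.

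*Organization.* Section 2 gives the upper bounds, Section 3 the lower bounds, and Section 4 concludes. The proofs are in the supplementary material.

*Notation.* We write $z_k=(x_k,y_k)$, $z^\star=\lim z_k$ and $\Delta z_k=z_k-z_{k-1}$. The optimal value of (1) is $\mathcal F^\star$, and $P$ is the orthogonal projector onto $\ker K^T$. The letters $c,C$ denote positive constants that may change between lines. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$.

## 2 Rates of convergence

The preconditioner of (2) is
$$M=\begin{bmatrix}\tau^{-1}I&\kappa K^T\\ \kappa K&\sigma^{-1}I-(1-\kappa^2)\tau KK^T\end{bmatrix}.$$
By a Schur complement, (3) says that $M\succ\operatorname{diag}(\tfrac{L_f}2I,0)$. We measure the error by the residual, the duality gap and the primal suboptimality:
$$\delta_k=\|\Delta z_k\|_M,\qquad \mathcal G_k=\sup_{\|z-z^\star\|\le1}\big[\mathcal L(x_k,y)-\mathcal L(x,y_k)\big],\qquad \mathcal E_k=\sup_{i\ge k}\big[\mathcal F(x_i)-\mathcal F^\star\big].$$
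Objective values can oscillate, so $\mathcal E_k$ records the accuracy that is kept from iteration $k$ onward. For upper bounds it suffices to study the residual.

**Lemma 1.** *The sequence $\delta_k$ is nonincreasing, and $\mathcal G_k\lesssim\delta_k$. If $h$ is finite everywhere, then also $\mathcal E_k\lesssim\delta_k$.*

### 2.1 Matrices of full row rank

**Theorem 1.** *If $m=0$, then $\delta_k=o(1/k)$ and $\delta_k\le C\|z_0-z^\star\|/k$, where $C$ depends only on $K,L_f,\kappa,\sigma,\tau$.*

This follows from an estimate valid for every $m$. It says that slow convergence requires the dual iterates to travel a long way inside $\ker K^T$.

**Lemma 2.** *For all $T\ge1$, with $C$ depending only on $K,L_f,\kappa,\sigma,\tau$,*
$$T\delta_{2T}^2\le C\delta_T\Big(\|z_T-z^\star\|+\sqrt T\,\delta_T+\sum_{k=T+1}^{2T}\|P\Delta y_k\|\Big).$$

### 2.2 Redundant matrices

For $m\ge1$, define
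$$\varphi_m(\lambda)=\frac{\lambda^m+2}{2(\lambda^{m-1}+1)},\qquad \alpha_m=\min_{\lambda\ge1}\varphi_m(\lambda).$$
The derivative $\varphi_m'$ has the sign of $\lambda^m+m\lambda-2(m-1)$. Hence $\alpha_m=3/4$ for $m\le3$. For $m\ge4$, the minimizer $\lambda_m>1$ satisfies
$$\lambda_m^m+m\lambda_m=2(m-1),\qquad \alpha_m=\frac{m\lambda_m}{2(m-1)}\in\Big(\frac12,\frac34\Big).\tag{4}$$
Thus $\lambda_m^m\sim m$, which gives the expansion in the abstract.

**Theorem 2.** *Let $m\ge1$. For every problem (1), every starting point and every $\alpha<\alpha_m$,*
$$\liminf_{k\to\infty}k^\alpha\delta_k=0 .$$

The proof shows that a persistently slow trajectory must oscillate in $\ker K^T$ at lower and lower frequencies. The next lemma forces large oscillations with different frequencies into nearly orthogonal directions, of which there are at most $m$.

**Lemma 3.** *Write $(\xi_k,\zeta_k)=Mz_k$ and*
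$$E(j,i)=\langle\Delta\zeta_j,y_i-y^\star\rangle+\langle x_j-x^\star,\Delta\xi_i\rangle .$$
*For $1\le T\le T'$, the mean of $|E(j,i)|$ over $T\le j\le3T$ and $T'\le i\le3T'$ is at most $C/T$.*

## 3 Lower bounds

### 3.1 Model problems

Write $x=(x^0,a,b)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. A *model problem* is
$$\min_x\ \phi(x)+\|b\|_1,$$
where $\phi$ is convex and Lipschitz with $\min\phi=\phi(0)=0$. It is put in the form (1) by duplicating the shared variables, as for overlapping groups:
$$f=0,\qquad Kx=(x,b),\qquad h(x,b')=\phi(x)+\|b'\|_1 .$$
The redundancy is $m$. In this section, $\kappa\in\mathbb R$ and $\sigma,\tau>0$ with $2\sigma\tau<1$ are arbitrary and fixed. Since $\|K\|^2=2$, this covers (3).

The construction produces a sequence of oscillations. The $j$th starts at time $S_j$, with amplitude of order $r_j$ and frequency of order $\omega_j$. It remains effective until time $N_j=\omega_j^{-2}$. Its coordinates are later reused by oscillation $j+m$.

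**Proposition 1.** *Fix $m\ge1$, $\alpha\in[1/2,1)$ and $\epsilon\in(0,1/4)$. Let integers $S_j$ and positive numbers $r_j$, $\omega_j$, $N_j=\omega_j^{-2}$ satisfy, for $j\ge1$,*
$$S_{j+m}=2\lceil N_j^{1+\epsilon}\rceil,\qquad S_{j+1}\ge2S_j,\qquad N_j\ge2S_j,\qquad r_{j+1}\le r_j/2,\tag{5}$$
$$r_j\le S_j^{-(1-\alpha)-2\epsilon},\qquad \omega_jr_j\le S_j^{-1-2\epsilon}.\tag{6}$$
*If $S_1$ is large enough, there are a model problem and a starting point such that*
$$\min(\mathcal G_k,\mathcal E_k)\ge c\min(\omega_jr_j,k^{-\alpha})\qquad\text{whenever }S_j<k\le N_j .$$

### 3.2 Sharpness

Two choices of these sequences give the main lower bounds. Put $\beta_2=2^{-1/3}$, $\beta_3=2^{-2/5}$, and $\beta_m=\alpha_m$ for $m\ge4$.

**Theorem 3.** *For every $m\ge2$ and $\alpha>\beta_m$, there are a model problem with redundancy $m$ and a starting point such that $\min(\mathcal G_k,\mathcal E_k)\ge k^{-\alpha}$ for all large $k$.*

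**Theorem 4.** *For every sequence $\mu_k\to0$, there are a model problem with $p=3$, $l=4$, $m=1$ and a starting point such that*
$$\mathcal F(x_k)-\mathcal F^\star\ge\mu_k/\sqrt k\qquad\text{for infinitely many }k.$$
*The same holds for $\mathcal G_k$.*

Appending zero rows to $K$ extends Theorem 4 to every $m\ge1$.

### 3.3 Matching the bounds

Let $\alpha^\star(m)$ be the infimum of the $\alpha$ for which some run of (2), on some problem with redundancy $m$ and finite $h$, has $\liminf k^\alpha\mathcal G_k>0$.

**Corollary 1.** *We have $\alpha^\star(0)=1$, and $\alpha^\star(m)=\alpha_m$ for all $m\ge4$. For $m=1,2,3$, the exponent lies in the interval shown in Table 1. The same holds with $\mathcal E_k$ or $\delta_k$ in place of $\mathcal G_k$.*

*Table 1: The slowest exponent that a fixed problem can sustain. Decimals are rounded.*

| $m$ | 0 | 1 | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|---|---|
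| $\alpha^\star(m)$ | 1 | $[\frac34,1]$ | $[\frac34,2^{-1/3}]$ | $[\frac34,2^{-2/5}]$ | 0.7429 | 0.7294 | 0.6649 | 0.5285 |

**Remark 1.** When $f=0$, a linear change of variables turns (2) into the method of Chambolle and Pock (2011). The case $\kappa=1$ of Theorems 3 and 4 is a lower bound for that method.

**Remark 2.** The function $\phi$ is built for the purpose and depends on the step sizes. The lower bounds concern the class of problems in Theorem 2 of KYW. They do not claim that least squares with a norm penalty converges this slowly.

## 4 Conclusion

The $o(1/\sqrt k)$ rate can be improved at every iteration when $K$ has full row rank, and one redundant row is enough to rule this out. It can always be improved by a power of $k$ along a subsequence. We have found the best power for $m\ge4$, and it depends on $K$ only through $m$. The exact exponents for $m=1,2,3$ remain open, as does the behavior at $\alpha=\alpha_m$.

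## References

- Beretta, G., Cesari, T., Colomboni, R. and Paudice, A. (2026). A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.
- Brézis, H. and Lions, P.-L. (1978). Produits infinis de résolvantes. *Israel J. Math.* 29, 329–345.
- Chambolle, A. and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 120–145.
- Chen, P., Huang, J. and Zhang, X. (2013). A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration. *Inverse Problems* 29, 025011.
- Condat, L. (2013). A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.* 158, 460–479.
- Condat, L., Sadiev, A. and Richtárik, P. (2026). A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245.
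- Davis, D. (2015). Convergence rate analysis of primal-dual splitting schemes. *SIAM J. Optim.* 25, 1912–1943.
- Davis, D. and Yin, W. (2016). Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer. arXiv:1406.4834.
- Golowich, N., Pattathil, S., Daskalakis, C. and Ozdaglar, A. (2020). Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057.
- Gu, G. and Yang, J. (2020). Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM J. Optim.* 30, 1905–1921.
- Ko, S., Yu, D. and Won, J.-H. (2019). Easily parallelizable and distributable class of algorithms for structured sparsity, with optimal acceleration. *J. Comput. Graph. Statist.* 28. arXiv:1702.06234.
- Liu, K. and Hu, J. (2026). Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305.
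- Loris, I. and Verhoeven, C. (2011). On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. *Inverse Problems* 27, 125007.
- Lu, H. and Yang, J. (2022). On the infimal sub-differential size of primal-dual hybrid gradient method and beyond. arXiv:2206.12061.
- Siegel, J. W. and Wojtowytsch, S. (2023). A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610.
- Taylor, A. B., Hendrickx, J. M. and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 307–345.
- Vũ, B. C. (2013). A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.* 38, 667–681.
- Yang, Y., Dai, X., Deng, W., Shi, Y., Xu, F. and Wu, T. (2026). No universal remainder rate for Chambolle–Dossal acceleration. arXiv:2609.31557.

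# Supplementary material

## A Proofs of the upper bounds

### A.1 Basic estimates

Let $g_k=\nabla f(x_k)$. Iteration (2) is equivalent to
$$g_{k-1}+K^Ty_k=-\Delta\xi_k,\qquad q_k-Kx_k=-\Delta\zeta_k,\qquad q_k\in\partial h^*(y_k).\tag{A.1}$$
Let $d$ be the difference of two points, $d^+$ the difference of their images under one step, and $g$ the difference of the gradients at the two points. Monotonicity of $\partial h^*$ and cocoercivity of $\nabla f$ give
$$\|d\|_M^2-\|d^+\|_M^2\ge\|d-d^+\|_M^2+\tfrac2{L_f}\|g\|^2-2\langle g,d_x-d_x^+\rangle\ge c\big(\|d-d^+\|^2+\|g\|^2\big).\tag{A.2}$$
The last inequality uses $M\succ\operatorname{diag}(\frac{L_f}2I,0)$.

*Proof of Lemma 1.* Monotonicity of $\delta_k$ follows from (A.2). By convexity and (A.1),
$$\mathcal L(x_k,y)-\mathcal L(x,y_k)\le\langle g_k+K^Ty_k,x_k-x\rangle+\langle q_k-Kx_k,y_k-y\rangle\le C\delta_k\|z_k-z\|.\tag{A.3}$$
This bounds $\mathcal G_k$. If $h$ is finite, take $x=x^\star$ and $y\in\partial h(Kx_k)$. These subgradients are bounded, and the left side is then at least $\mathcal F(x_k)-\mathcal F^\star$. ∎

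For the rest of Appendix A, translate $z^\star$ to the origin. Subtract from $f$ and $h^*$ their supporting affine functions there, with slopes $-K^Ty^\star$ and $Kx^\star$. This preserves (A.1). Now $f,f^*,h,h^*$ are nonnegative and vanish at $0$.

Comparing $z_k$ with $0$ in (A.2) shows that $\|z_k\|_M$ is nonincreasing and
$$\sum_{k\ge1}(\delta_k^2+\|g_{k-1}\|^2)\le C\|z_0\|^2 .\tag{A.4}$$
In particular, $\sqrt k\,\delta_k$ is at most $C\|z_0\|$ and tends to zero. Comparing consecutive iterates, and using $K^T\Delta y_k=-\Delta^2\xi_k-\Delta g_{k-1}$, gives
$$\sum_{k>T}\big(\|\Delta^2z_k\|^2+\|(I-P)\Delta y_k\|^2\big)\le C\delta_T^2 .\tag{A.5}$$

*Proof of Lemma 2.* Put $\mathcal L_k=\mathcal L(x_k,y_k)$. Apply (A.3) with $z=(0,y_k)$ and with $z=(x_k,0)$. Since $\mathcal L(0,y_k)\le0\le\mathcal L(x_k,0)$, we obtain $|\mathcal L_k|\le C\delta_k\|z_k\|$.

For $k\ge2$, smoothness in $x$ and concavity in $y$ give
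$$\begin{aligned}\mathcal L_k-\mathcal L_{k-1}&\le\langle g_{k-1}+K^Ty_k,\Delta x_k\rangle+\tfrac{L_f}2\|\Delta x_k\|^2+\langle Kx_{k-1}-q_{k-1},\Delta y_k\rangle\\&\le-\big(\tfrac1\tau-\tfrac{L_f}2\big)\|\Delta x_k\|^2+C\delta_{k-1}\|\Delta y_k\|.\end{aligned}$$
Hence $c\delta_k^2\le\mathcal L_{k-1}-\mathcal L_k+C\delta_{k-1}\|\Delta y_k\|$. Sum over $T<k\le2T$. By (A.5) and Cauchy–Schwarz, the sum of $\|(I-P)\Delta y_k\|$ over this range is at most $C\sqrt T\delta_T$. ∎

*Proof of Theorem 1.* Let $u_n=2^n\delta_{2^n}$. Lemma 2 with $P=0$ gives $u_{n+1}^2\le e_nu_n$, where $e_n\le C\|z_0\|$ and $e_n\to0$. Thus $u_{n+1}\le(e_n+u_n)/2$, so $u_n\le C\|z_0\|$ and $u_n\to0$. Monotonicity of $\delta_k$ finishes the proof. ∎

*Proof of Lemma 3.* By (A.1) and the Fenchel–Young inequality,
$$E(j,i)=-\langle q_j,y_i\rangle-\langle x_j,g_{i-1}\rangle\ge-\ell_j-\ell_i,$$
where $\ell_k=f(x_k)+f^*(g_{k-1})+h(q_k)+h^*(y_k)\ge0$. The sequence $\ell_k$ is summable, by (A.4) and
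$$\begin{aligned}f(x_{k-1})+f^*(g_{k-1})+h(q_k)+h^*(y_k)&=\langle g_{k-1},x_{k-1}\rangle+\langle q_k,y_k\rangle\\&=-\langle M\Delta z_k,z_k\rangle-\langle g_{k-1},\Delta x_k\rangle\\&\le\tfrac12\big(\|z_{k-1}\|_M^2-\|z_k\|_M^2\big)+C\|g_{k-1}\|\delta_k .\end{aligned}$$
So the negative part of $E$ has mean $O(1/T)$. The mean of $E$ is also $O(1/T)$, because its first term telescopes in $j$ and its second in $i$. These two facts bound the mean of $|E|$. ∎

### A.2 Proof of Theorem 2

The claim for $\alpha\le1/2$ follows from (A.4). Since $\alpha_m\le3/4$, it suffices to assume
$$\delta_k\ge ck^{-\alpha}\quad\text{for all }k\ge1,\qquad \tfrac12<\alpha<\tfrac34,\tag{A.6}$$
and deduce $\alpha\ge\alpha_m$. Write $d_n=\delta_{2^n}$ and $\nabla_sz_k=z_{k+s}-z_k$. Let $\mathbb E_n$ denote the mean over $2^n\le k<2^{n+1}$.

**Step 1: a time scale for each window.** Call $n$ *regular* if $d_{n+1}\ge2^{-\sqrt n}d_n$. If $n,\dots,n+j-1$ are all irregular, then (A.6) gives $j\sqrt n\le\alpha(n+j)+C$. So gaps between regular indices are $O(\sqrt n)$.

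Let $n$ be large and regular, and put $T=2^n$. Lemma 2 and (A.6) give $\mathbb E_n\|P\nabla_1y_k\|\ge c\,4^{-\sqrt n}d_n$. Since $\nabla_{2s}=2\nabla_s+\nabla_s^2$,
$$\nabla_1=\frac{\nabla_T}T-\sum_{s=1,2,4,\dots,T/2}\frac{\nabla_s^2}{2s}.$$
The first term contributes only $O(1/T)$, and the sum has $n$ terms. Hence there is a scale $s=2^{W(n)}\le T/2$ for which
$$\psi^{(n)}_k:=\frac{P\nabla_s^2y_k}{s\,d_n}\qquad\text{satisfies}\qquad\|\psi_k^{(n)}\|\le C,\quad\mathbb E_n\|\psi^{(n)}_k\|\ge8^{-\sqrt n}.\tag{A.7}$$

The vector $\nabla_s^2y_k$ is a sum of $s^2$ unit second differences. So (A.5) gives $\mathbb E_n\|\psi_k^{(n)}\|\le Cs/\sqrt T$. Boundedness of $y_k$ gives $\|\psi_k^{(n)}\|\le C/(sd_n)$. Therefore
$$n/2-O(\sqrt n)\le W(n)\le\alpha n+O(\sqrt n).\tag{A.8}$$

**Step 2: near orthogonality.** Take large regular indices $n<n'$, with scales $s,s'$, and put $T'=2^{n'}$. Apply $\nabla_s$ in $j$ and $\nabla_{s'}^2$ in $i$ to $\sum_{a=1}^sE(j+a,i)$. The result is
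$$\langle\nabla_s^2\zeta_j,\nabla_{s'}^2y_i\rangle+\sum_{a=1}^s\langle\nabla_sx_{j+a},\nabla_{s'}^2\Delta\xi_i\rangle .$$
Average over $j$ in window $n$ and $i$ in window $n'$. By Lemma 3, the mean absolute value of this expression is at most $Cs/T$. The sum over $a$ has absolute value at most $Cs^2d_nd_{n'}$.

Since $PK=0$, we have $P\zeta_j=Py_j/\sigma$. By (A.5), the component $(I-P)\nabla_{s'}^2y_i$ contributes at most $Csd_ns'd_{n'}/\sqrt{T'}$ to the mean. Dividing by $sd_ns'd_{n'}$ and using (A.6), we obtain
$$\mathbb E_n\mathbb E_{n'}\big|\langle\psi_j^{(n)},\psi_i^{(n')}\rangle\big|\lesssim2^{\alpha n'-W(n')-(1-\alpha)n}+2^{W(n)-W(n')}+2^{-n'/2}.\tag{A.9}$$

**Step 3: counting directions.** Put $\rho(n)=\alpha n-W(n)+n^{2/3}$. We claim that there are no sufficiently large regular indices $n_0<\dots<n_m$ with
$$W(n_i)\ge W(n_{i-1})+n_i^{2/3},\qquad\rho(n_i)\le(1-\alpha)n_0\qquad(1\le i\le m).\tag{A.10}$$
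Given such indices, let $\Sigma_i$ be the mean of $\psi\psi^T$ over window $n_i$, normalized to have trace one. For $i<j$, (A.7) and (A.9) give
$$\operatorname{tr}(\Sigma_i\Sigma_j)\lesssim2^{12\sqrt{n_j}-n_j^{2/3}}=o(1).$$
The positive semidefinite matrix $\Sigma=\sum_i\Sigma_i$ has rank at most $m$, and $\operatorname{tr}\Sigma_i^2\le1$. The standard trace inequality then gives the contradiction
$$(m+1)^2=(\operatorname{tr}\Sigma)^2\le m\operatorname{tr}\Sigma^2\le m(m+1+o(1)).$$

**Step 4: the scale grows by jumps.** Discard finitely many indices, and let $\overline W(n)$ be the maximum of $W$ over regular indices up to $n$. Call a regular index $n$ a *jump* if $W(n)\ge\overline W(n-1)+n^{2/3}$. Since $\alpha<3/4$, we can fix $\Lambda$ with $1<\Lambda<(1-\alpha)/(\alpha-\frac12)$.

Suppose that $n$ is large, $n<n'\le\Lambda n$, and $(n,n']$ contains no jump. Put $G=(n')^{2/3}$. We claim that $\overline W(n')\le\overline W(n)+2mG$.

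Otherwise, for $0\le i\le m$, let $n_i$ be the first index at which $\overline W$ exceeds $\overline W(n)+2iG$. Each increment of $\overline W$ on $(n,n']$ is less than $G$, so these indices satisfy the first condition of (A.10). By (A.8), $\rho(n_i)\le(\alpha-\frac12)\Lambda n+o(n)$, so they satisfy the second too. This contradicts Step 3.

Summing over geometric subintervals gives $\overline W(n')\le\overline W(n)+O((n')^{2/3})$ on any interval $(n,n']$ without jumps, for large $n$. But $\overline W(n')\ge n'/2-O(\sqrt{n'})$. Hence there are infinitely many jumps $t_0<t_1<\cdots$, and
$$W(t_i)\ge t_{i+1}/2-O(t_{i+1}^{2/3}).$$
With (A.8), this gives $t_{i+1}=O(t_i)$. After discarding finitely many jumps,
$$0\le\rho(t_i)\le\alpha t_i-t_{i+1}/2+o(t_i).\tag{A.11}$$

**Step 5: the exponent.** Let $t_j^-=t_j-O(\sqrt{t_j})$ be the last regular index before $t_j$. By Step 3 with $n_0=t_j^-$, at most $m-1$ indices $i\ge j$ satisfy $\rho(t_i)\le(1-\alpha)t_j^-$. So at most $j+m-1$ indices satisfy it in total.

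For $j+m\le n+1$, the $(j+m)$th smallest of $\rho(t_0),\dots,\rho(t_n)$ therefore exceeds $(1-\alpha)t_j^-$. Put $U_n=t_0+\dots+t_n$. Summing over $j$ and using (A.11),
$$\alpha U_n-\tfrac12U_{n+1}\ge(1-\alpha)U_{n+1-m}-o(U_n).$$
Let $\lambda=\limsup U_{n+1}/U_n\in[1,\infty)$, so that $\liminf U_{n+1-m}/U_n\ge\lambda^{1-m}$. Divide by $U_n$ and pass to a subsequence attaining the upper limit. We obtain $\alpha-\lambda/2\ge(1-\alpha)\lambda^{1-m}$, that is, $\alpha\ge\varphi_m(\lambda)\ge\alpha_m$. ∎

## B Proofs of the lower bounds

With $f=0$ and $u_k=x_k-(1-\kappa)\tau K^Ty_k$, iteration (2) is equivalent to the linear equations
$$q_k=Ku_{k-1}-\Delta y_k/\sigma,\qquad\Delta u_k=-\tau K^T(y_k+\Delta y_k),\tag{B.1}$$
together with $y_k\in\partial h(q_k)$. We first build a solution of (B.1), and then find $\phi$ by convex interpolation (see Taylor, Hendrickx and Glineur, 2017). Prescribing a trajectory with slow portions at separated scales is an idea used for scalar gradient methods by Siegel and Wojtowytsch (2023) and Yang et al. (2026).

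Equations (B.1) split into the coordinate $x^0$ and $m$ identical blocks. In one block, write $u=(a,b)$, $y=(v,w,\eta)$ and $s=w+\eta$, and require $q=(t,t',0)$. The equations become
$$\begin{gathered}t_k=a_{k-1}-\Delta v_k/\sigma,\qquad t_k'=b_{k-1}-\Delta w_k/\sigma,\qquad\Delta\eta_k=\sigma b_{k-1},\\\Delta a_k=-\tau(v_k+\Delta v_k),\qquad\Delta b_k=-\tau(s_k+\Delta s_k).\end{gathered}\tag{B.2}$$
The $b$-coordinate of $x_k$ is $\tilde b_k=b_k+(1-\kappa)\tau s_k$. The *rest state of level $r$* is $a=b=v=0$, $\eta=-w=r$. It is a constant solution of (B.2), with $t=t'=0$.

### B.1 One oscillation

Fix $\alpha\in[1/2,1)$, and let $V(t)=t^2|\omega t|^{1/\alpha}$. A *free step* is a step of (B.2) with
$$t_k'=\omega t_k,\qquad v_k+\omega w_k=V'(t_k).\tag{B.3}$$
It is well defined: it is the step of the algorithm when $h$ equals $V(t)$ on the line $\{(t,\omega t,0)\}$ and $+\infty$ elsewhere. Let $R_k$ be the norm of $(u_k,y_k)$ in the metric $M$ with $\kappa=1$.

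**Lemma B.1.** *Take free steps from the rest state of level $r\in(0,1]$. For small $\omega>0$, the following hold for $k\ge1$, with constants independent of $k,r,\omega$.*

1. *$|t_k|\lesssim R_k$, $\ |t_k'|+|v_k|\lesssim\omega R_k$, and $|t_k'|\lesssim k\omega^2r$.*
2. *$R_k\lesssim e^{-c\omega^2k}$ and $\omega R_k\lesssim\min(\omega r,k^{-\alpha})$. For $k\le\omega^{-2}$, also $\omega R_k\gtrsim\min(\omega r,k^{-\alpha})$.*
3. *$|\tilde b_k|+|v_k|\gtrsim\omega R_k$, and $|\tilde b_i|\gtrsim\omega R_k$ for some $i\in[k,k+C/\omega]$.*

*Proof.* Pairing (A.1), for $\kappa=1$, with the state gives
$$R_{k-1}^2-R_k^2=\|(\Delta u_k,\Delta y_k)\|_M^2+2t_kV'(t_k).\tag{B.4}$$
Thus $R_k\le R_{k-1}\le R_0\asymp r$. Put $R_{-1}=R_0$. By (B.2) and (B.3),
$$|t_k|\lesssim R_{k-1},\qquad|V'(t_k)|\lesssim\omega^{1/\alpha}R_{k-1},\qquad|v_k|\lesssim\omega R_{k-1}.$$

Set $A=a+\tau v$, $B=\eta-w$ and $\hat b=b-\omega A/2$. Then $(A,B,v,s,\hat b)$ are linear coordinates on the state, with condition number bounded uniformly in $\omega$. They satisfy
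$$\Delta A_k=-\tau v_k,\qquad\Delta B_k=\sigma\omega t_k,\qquad t_k=A_{k-1}+O(\omega R_{k-2}),$$
$$\binom{s_k}{\hat b_k}=\begin{pmatrix}1&2\sigma\\-\tau&1-4\sigma\tau\end{pmatrix}\binom{s_{k-1}}{\hat b_{k-1}}+O(\omega^2R_{k-2}),\qquad s_0=\hat b_0=0 .$$
The matrix has distinct eigenvalues of modulus $\theta=\sqrt{1-2\sigma\tau}<1$.

Fix $\theta'\in(\theta,1)$, and suppose that $R_i\ge\theta'R_{i-1}$ for all $i<k$. Summing a geometric series gives $|s_i|+|\hat b_i|\lesssim\omega^2R_{k-1}$ for $i=k-1,k$. All five coordinates then have increments $O(\omega R_{k-1})$ at step $k$. Hence $R_k\ge(1-C\omega)R_{k-1}\ge\theta'R_{k-1}$ for small $\omega$. By induction these estimates hold for all $k$. Since $A_0=0$, part 1 follows.

We also obtain
$$\tilde b_k=\tfrac\omega2A_k+O(\omega^2R_k),\qquad v_k=\tfrac\omega2B_k+o(\omega)R_k .$$
Here $o(\cdot)$ refers to $\omega\to0$, uniformly in $k$ and $r$, and we used $\alpha<1$. Put $Z_k=\sqrt\sigma A_k+\mathrm i\sqrt{\tau/2}\,B_k$ and $\nu=\sqrt{\sigma\tau/2}$. Then
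$$|Z_k|\asymp R_k,\qquad Z_k=(1+\mathrm i\nu\omega+o(\omega))Z_{k-1}.$$
With $\Pi=\lceil2\pi/(\nu\omega)\rceil$, it follows that $Z_{k+j}=(e^{\mathrm i\nu\omega j}+o(1))Z_k$ for $0\le j\le\Pi$. This proves part 3.

These formulas also show that step $k$ has length $\asymp\omega R_k$, and that $|t_i|\asymp R_k$ on a fixed fraction of the next $\Pi$ steps. Summing (B.4) gives
$$R_k^2-R_{k+\Pi}^2\asymp\Pi R_k^2\big(\omega^2+(\omega R_k)^{1/\alpha}\big).$$
Let $X_k=(\omega R_k)^{-1/\alpha}$. Since $R_{k+\Pi}\asymp R_k$, the mean value theorem gives $X_{k+\Pi}-X_k\asymp\Pi(1+\omega^2X_k)$. Also $X_0\asymp(\omega r)^{-1/\alpha}\gtrsim\Pi$. Iterating yields
$$X_k\gtrsim X_0+k,\qquad X_k\gtrsim X_0e^{c\omega^2k},\qquad X_k\lesssim(X_0+k)e^{C\omega^2k}.$$
This is part 2. ∎

**Lemma B.2.** *From a state of norm $R$, some solution of (B.2) reaches the zero state in three steps, with all variables $O(R)$.*

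*Proof.* Let $\bar b=b+\tau s$. In (B.2) we may choose $v$ and $w$ freely at each step. Since $\Delta A=-\tau v$ and $\Delta\bar b=-\tau s$, we may instead prescribe $A$ and $\bar b$. Starting at time $0$, prescribe $A=0,0,0$ and $\bar b=\beta,0,0$. Then $a_3=b_3=v_3=s_3=0$. Using $b_k=2\bar b_k-\bar b_{k-1}$ for $k\ge1$, we get $\eta_3=\eta_0+\sigma(b_0+\beta-\bar b_0)$. Choose $\beta$ to make this zero. ∎

### B.2 Proof of Proposition 1

For points $Q_k$, slopes $Y_k$ and values $H_k$, define
$$\mathcal B(i,k)=H_k-H_i-\langle Y_i,Q_k-Q_i\rangle\qquad(i,k\ge1).$$
A convex function with these values and subgradients exists if $\mathcal B\ge0$. The quantity $\mathcal B$ is additive over groups of coordinates. The blocks will have small negative contributions, and the coordinate $x^0$ will compensate for them. Throughout, $i\ne k$, $n=\min(i,k)$ and $n'=\max(i,k)$.

**Step 1: the blocks.** Define *pulse $j$* as the following solution of (B.2). It rests at level $r_j$ through time $S_j$. It takes free steps with $\omega=\omega_j$ through time $S_{j+m}/2$. It then goes to zero by Lemma B.2 and stays there.

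Place pulse $j$ in block $j\bmod m$, and add the pulses in each block. By linearity, each sum solves (B.2). It tends to zero because $r_j\to0$ geometrically.

Fix a block. For each of its pulses, call $(S_j,S_{j+m}]$ *era $j$*. A time in this era is *free* if it is at most $S_{j+m}/2$, and *quiet* otherwise. The times before the block's first free step form an initial quiet era.

From now on, $t_k,t_k',v_k,w_k$ refer to the pulse of the current era, and are zero in the initial era. The waiting pulses add a rest state of level $e_k$, the sum of the block's $r_j$ with $S_j\ge k$. By (5) and (6),
$$e_k\le2k^{-(1-\alpha)-2\epsilon}.\tag{B.5}$$
Lemma B.1 and $\omega_jr_j\le S_j^{-1}$ give, at a free time $k$ of era $j$,
$$|t_k'|+|v_k|+\omega_j(|t_k|+|w_k|)\lesssim\min(\omega_jr_j,k^{-\alpha}).\tag{B.6}$$
Pulse $j$ takes at least $N_j^{1+\epsilon}/2$ free steps. At quiet times its variables are therefore $O(\exp(-cN_j^\epsilon))=O(k^{-5})$.

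Let $V_k=V(t_k)$ at free times, using the current frequency, and let $V_k=0$ at quiet times. Assign to the block the data
$$Q_k=(t_k,t_k'),\qquad Y_k=(v_k,w_k-e_k),\qquad H_k=V_k-e_kt_k'.$$
Then
$$\mathcal B(i,k)=V_k+(v_it_i+w_it_i'-V_i)-(v_it_k+w_it_k')+(e_i-e_k)t_k'.\tag{B.7}$$
The first bracket is nonnegative if $i$ is free, and is $O(n^{-5})$ otherwise. The second bracket is $O(n^{-5})$ if either time is quiet. There are three cases.

*(a) The times lie in the same era.* Then $e_i=e_k$. If both are free, (B.3) and convexity of $V$ give $\mathcal B\ge0$. Otherwise $\mathcal B\ge-Cn^{-5}$.

*(b) The eras differ and $n'\ge2n$.* Suppose that both times are free, with $n'$ in era $j$. The frequencies decrease by (5), so (B.6) bounds the second bracket by $Cn^{-\alpha}r_j$. Since $S_j\ge n$, this is at most $Cn^{-1-2\epsilon}$ by (6). Whether or not the times are free, $|t_k'|\lesssim n^{-\alpha}$, and (B.5) gives the same bound for the last term of (B.7). Thus $\mathcal B\ge-Cn^{-1-2\epsilon}$.

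*(c) The eras differ and $n'<2n$.* Let $S_j$ be the end of the era containing $n$. Then $S_j/2<n\le S_j<n'<2S_j$. So $n$ is quiet, $n'$ is free in era $j$, and $|e_i-e_k|=r_j$. If $k=n$, then $\mathcal B\ge-Cn^{-5}$. If $k=n'$, part 1 of Lemma B.1 and (6) give
$$\mathcal B\ge-Cn^{-5}-C(k-S_j)\omega_j^2r_j^2\ge-Cn^{-5}-C(k-S_j)S_j^{-2-4\epsilon}.$$

**Step 2: the compensating coordinate.** Prescribe the dual coordinate paired with $x^0$ to be
$$\gamma_k=(k+k_0)^{-1-\epsilon}+\sum_{j:\,S_j\ge k}(S_j+k_0)^{-1-2\epsilon}.$$
Equations (B.1) hold with $u$-coordinate $u_k^0=\tau\sum_{i>k}(\gamma_i+\Delta\gamma_i)$ and $q$-coordinate $\chi_k=u_{k-1}^0-\Delta\gamma_k/\sigma$. All three sequences tend to zero.

We have $0<\gamma_k-\gamma_{k+1}\le3k_0^{-\epsilon}\gamma_k$. Fix $k_0$ large. Then, for $k\ge2$,
$$\chi_{k-1}-\chi_k=\tau(\gamma_{k-1}+\Delta\gamma_{k-1})+\Delta^2\gamma_k/\sigma\asymp\gamma_k\asymp k^{-1-\epsilon}.$$
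Put $\bar\gamma_a=(\gamma_{a-1}+\gamma_a)/2$. Assign to the point $\chi_k$ the slope $\gamma_k$ and the value $H_k^0=\sum_{a>k}\bar\gamma_a(\chi_{a-1}-\chi_a)$. This coordinate contributes
$$\mathcal B_0(i,k)=\sum_{a=n+1}^{n'}|\gamma_i-\bar\gamma_a|\,(\chi_{a-1}-\chi_a).$$
Every decrement satisfies $\gamma_a-\gamma_{a+1}\gtrsim a^{-2-\epsilon}$, and the decrement at $a=S_j$ is $\gtrsim S_j^{-1-2\epsilon}$. This gives three bounds.

- The term $a=n+1$ gives $\mathcal B_0\gtrsim n^{-3-2\epsilon}\ge n^{-5}$.
- If $n'\ge2n$, the terms $n<a\le2n$ give $\mathcal B_0\gtrsim n^{-1-2\epsilon}$.
- If $i\le S_j<k\le2S_j$, the terms $S_j<a\le k$ give $\mathcal B_0\gtrsim(k-S_j)S_j^{-2-3\epsilon}$.

Comparing with (a)–(c), each block contributes at least $-C\mathcal B_0(i,k)$, uniformly in $i,k$.

**Step 3: interpolation.** Multiply the block trajectories by a small constant $\vartheta>0$, and their values by $\vartheta^2$. This preserves (B.2) and multiplies their contributions by $\vartheta^2$. For small $\vartheta$, the combined data $(Q_k,Y_k,H_k)$ on $\mathbb R^{2m+1}$ satisfy $\mathcal B\ge0$, and every $\eta$-coordinate lies in $[-1,1]$. Define
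$$\phi(x)=\sup_{i\ge1}\,\big[H_i+\langle Y_i,x-Q_i\rangle\big].$$
Then $\phi(Q_k)=H_k$ and $Y_k\in\partial\phi(Q_k)$. The slopes are bounded, so $\phi$ is finite and Lipschitz. Since $(Q_k,Y_k,H_k)\to0$, we have $\min\phi=\phi(0)=0$.

The $\eta$-coordinates form a subgradient of $\|\cdot\|_1$ at $0$. Hence $y_k\in\partial h(q_k)$, and our sequence is a run of (2) converging to $z^\star=0$.

**Step 4: the errors.** Let $S_j<k\le N_j$, and consider pulse $j$. In the definition of $\mathcal G_k$, take $z$ to be a signed unit vector along the $\eta$- or $a$-coordinate of its block. Since $h^*\ge0$ and $\phi^*(0)=0$, this gives $\mathcal G_k\ge\vartheta\max(|\tilde b_k|,|v_k|)$.

The pulse is still free at all times $i\in[k,k+C/\omega_j]$, and $\mathcal F(x_i)\ge\vartheta|\tilde b_i|$ there. Parts 2 and 3 of Lemma B.1 now give both lower bounds. ∎

### B.3 Proofs of Theorems 3 and 4 and Corollary 1

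*Proof of Theorem 3.* It suffices to prove the bound $ck^{-\alpha}$ for every $\alpha\in(\beta_m,1)$, since a slightly smaller exponent absorbs the constant.

There is $\lambda>1$ with $\max(\varphi_m(\lambda),\lambda^{1-m})=\beta_m$. For $m=2,3$, take $\lambda=2^{1/(2m-1)}$. For $m\ge4$, take $\lambda=\lambda_m$ and note from (4) that $\alpha_m\lambda_m^{m-1}=m(1-\alpha_m)>1$. Thus
$$\alpha\lambda^{m-1}-\lambda^m/2>1-\alpha,\qquad\alpha\lambda^{m-1}>1.\tag{B.8}$$

Set $N_j=\exp(\lambda^{j+j_0})$ for $j\ge1-m$. For $j\ge1$, set
$$S_j=2\lceil N_{j-m}^{1+\epsilon}\rceil,\qquad r_j=N_j^{1/2}N_{j-1}^{-\alpha}.$$
With $N=N_{j-m}$, we have $r_j=N^{\lambda^m/2-\alpha\lambda^{m-1}}$ and $\omega_jr_j=N^{-\alpha\lambda^{m-1}}$. By (B.8), conditions (5) and (6) hold for small $\epsilon$ and large $j_0$, and so does $S_j<N_{j-1}$.

For $N_{j-1}<k\le N_j$, we have $\omega_jr_j=N_{j-1}^{-\alpha}\ge k^{-\alpha}$. These intervals cover all large $k$, so Proposition 1 gives the result. ∎

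*Proof of Theorem 4.* We may assume that $\mu_k$ is positive and nonincreasing. Take $m=1$, $\alpha=1/2$, $\epsilon=1/8$ and a large $S_1$. Given $S_j$, put $r_j=1/S_j$ and choose an integer $N_j\ge S_j^2$ with $\mu_{N_j}\le r_j/j$. Define $S_{j+1}$ by (5).

Conditions (5) and (6) hold. At $k=N_j$, Proposition 1 gives $\min(\mathcal G_k,\mathcal E_k)\ge cj\mu_k/\sqrt k$. This proves the claim for $\mathcal G_k$. For large $j$, it also gives an index $i\ge k$ with
$$\mathcal F(x_i)-\mathcal F^\star\ge\mu_k/\sqrt k\ge\mu_i/\sqrt i .\qquad∎$$

*Proof of Corollary 1.* By Lemma 1 and Theorems 1–3, it remains to show that $\alpha^\star(m)\le1$ for $m=0,1$. Use the compensating coordinate alone, with no times $S_j$, with $K=1$ and with $h=\phi$. Then $\mathcal G_k\ge\gamma_k\asymp k^{-1-\epsilon}$. Since $|x_k-\chi_k|=O(\gamma_k)$, we also have
$$\mathcal F(x_k)\ge H_k^0-O(\gamma_k^2)\gtrsim k^{-1-2\epsilon}$$
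for large $k$. Letting $\epsilon\to0$ settles $m=0$. Appending a zero row to $K$ settles $m=1$. ∎
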